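# MQJL: Multiscale Quantized JL Transform for Key Caches with Unknown Low-Rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The key cache of a language model grows with the context, and quantization is a standard way to shrink it. The QJL quantizer encodes each key on arrival, without calibration. For embeddings of norm at most $r$, it preserves all $n$ attention scores within a factor $1\pm3\varepsilon$ using $O(r^4\varepsilon^{-2}\log n)$ bits per key. We introduce MQJL, whose encoder also sees one key at a time, but whose decoder uses the cached keys to correct one another. If the keys lie close to an unknown $D$-dimensional subspace, then at constant failure probability the leading term falls to $O(r^4\varepsilon^{-2}\log D)$. The general theorem covers every dimension, every failure probability, and approximation by unions of subspaces at every scale. Up to constants, its rate never exceeds the best known worst-case rate. We also prove a lower bound for all data-oblivious quantizers. It matches our rate up to constants and an additive term, which disappears when the subspace dimensions are at least logarithmic.

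## 1 Introduction

An autoregressive transformer keeps a key and a value embedding for every past token. For long contexts, this KV cache dominates its memory use. Data-oblivious quantizers are an attractive remedy because they need no calibration data and no access to earlier keys.

Zandieh, Daliri and Han [1] introduced such a quantizer, QJL, which stores the signs of a Gaussian projection of each key. Suppose that the query and the $n$ keys lie in $\mathbb R^d$ and have norm at most $r$. For a failure probability $\delta$, put

$$\eta=\varepsilon/r^2,\qquad \ell=\ln(n/\delta).$$

Their main theorem [1, Theorem 3.6] preserves every attention score within a factor $1\pm3\varepsilon$ using $O(\ell/\eta^2)$ bits per key. The theorem is printed with $r^2\varepsilon^{-2}$, but its proof requires $r^4\varepsilon^{-2}$, the dependence also stated in [2]. Our lower bound confirms that the fourth power is necessary.

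The best known worst-case rates are those of Alon and Klartag [3]. Up to constants, they are $\ell/\eta^2$ when $d\ge\ell/\eta^2$, then $d\log(2+\ell/(\eta^2d))$ when $\ell\le d\le\ell/\eta^2$, and $d\log(2/\eta)$ when $d\le\ell$. EDEN, RaBitQ and TurboQuant [4, 5, 6] are practical quantizers with low distortion per vector, and recent work proves guarantees for fast Hadamard-based variants [2, 7, 8]. These methods estimate each inner product from the code of one key, so a guarantee for all $n$ scores costs a union bound.

Real keys are far from the worst case. They have a few dominant channels [1], are approximately low rank [9], and form clusters [10]. Existing methods exploit this structure by first learning it from the data. For oblivious embeddings, the known refinements replace $\log n$ by a squared Gaussian width or a metric entropy [11, 12, 13]. For keys spread over a $D$-dimensional subspace, these quantities are at least of order $\min\{D,\log n\}$. They therefore give no saving once $D\ge\log n$. Our goal is to determine how much an oblivious encoder can gain from structure that it never sees.

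### 1.1 Overview of Contributions

Suppose that, for each scale $\gamma_j=2^{-j}\in[\eta,1]$, the keys lie within distance $\gamma_jr$ of a union of $N_j$ subspaces of dimension $D_j$. The numbers $N_j,D_j$ are parameters of the quantizer. The subspaces are unknown to both encoder and decoder. Define

$$
B=\sum_j b_j,\qquad
b_j=\min\Big\{d,\ \ \frac{\gamma_j^2}{\eta^2}\ln\frac n\delta,\ \ D_j+\frac{\gamma_j^2}{\eta^2}\ln\frac{N_jD_j}{\delta}\Big\}. \tag{1}
$$

Theorems 3.7 and 4.2 show that the optimal number $m^*$ of bits per key satisfies

$$
cB-C\min\{d,\ell\}\ \le\ m^*\ \le\ C\big(B+\min\{d,\ell\}\log(2/\eta)\big).
$$

For $\eta$ below an absolute constant, $m^*=\Theta(B)$ whenever all $D_j\ge\ell$, and also when no structure is assumed.

Keeping only the middle entry of (1) gives the QJL rate. Keeping the first two entries gives the three Alon–Klartag rates. The third entry is the improvement. For keys within $\eta r$ of one $D$-dimensional subspace, large $d$ and constant $\delta$, the bounds compare as follows.

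| Method | Bits per key, up to constants |
|---|---|
| QJL [1], Alon–Klartag [3] | $\eta^{-2}\log n$ |
| Width and entropy bounds [11, 12, 13] | at least $\eta^{-2}\min\{D,\log n\}$ |
| MQJL | $\eta^{-2}\log D+(D+\log n)\log(2/\eta)$ |

For example, if $D$ and $\eta^{-2}$ are both of order $\log n$, the rate drops from $\log^2n$ to $\log n\log\log n$.

When $\delta\le1/n$, formula (1) shows that fixed-length codes gain essentially nothing from structure. For that regime, Corollary 3.9 lets the cache delete bits it no longer needs. In the setting of the table, it achieves failure probability $1/\mathrm{poly}(n)$ on long contexts with $O((D+\log n)\log(2/\eta))$ bits per key on average.

The construction rests on one observation. Suppose the decoder knows a combination of keys, with small coefficients, that lies within relative distance $\gamma$ of a given key. Then that key costs no more bits than a key of relative norm $\gamma$. We show that the decoder can find such combinations for all but $O(N_jD_j/\gamma_j^2)$ keys. Only these exceptions enter the expensive union bound at scale $j$.

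Several ingredients come from earlier work. Decoding a hashed quantization from a prediction is Wyner–Ziv coding [14], which was applied to random projections in [15, 16]. Learning a subspace at the decoder appears in [17, 18], and [18] averages over a fresh projection for each vector. Our certificates are a form of ridge leverage scores [19]. To find them we combine a uniform embedding argument in the spirit of [20], sketched low-rank approximation [21], and smooth boosting [22]. The lower bound draws on information arguments for correlation estimation [24], and reveals a Gaussian vector gradually as in stochastic localization [25].

## 2 Preliminaries: Attention Scores and Oblivious Quantizers

Throughout, $n\ge2$, $0<\varepsilon\le1/6$ and $0<\delta\le1/10$. We assume $\eta\le1$, since otherwise uniform scores are accurate enough. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

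We divide all embeddings by $r$. Thus $\|q\|,\|k_i\|\le1$, and

$$\mathtt{Score}=\mathtt{softmax}\big(r^2\langle q,k_1\rangle,\dots,r^2\langle q,k_n\rangle\big).$$

**Definition 2.1 (Oblivious quantizer).** An $m$-bit oblivious quantizer stores $E_i(k_i,\omega)\in\{0,1\}^m$ at position $i$, where $\omega$ is shared randomness. Its decoder computes $\widetilde{\mathtt{Score}}$ from the stored codes, $q$ and $\omega$. It is *accurate* on a class of key sequences if, for each sequence in the class and each fixed query, with probability at least $1-\delta$,

$$
\big|\widetilde{\mathtt{Score}}(i)-\mathtt{Score}(i)\big|\le3\varepsilon\,\mathtt{Score}(i)\quad\text{for all }i\in[n]. \tag{2}
$$

Estimating every $\langle q,k_i\rangle$ within $\eta$ gives (2), because $e^{2\varepsilon}\le1+3\varepsilon$. Conversely, since $\ln\frac{1+3\varepsilon}{1-3\varepsilon}\le7\varepsilon$, the guarantee (2) implies

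$$
\Big|r^{-2}\ln\frac{\widetilde{\mathtt{Score}}(i)}{\widetilde{\mathtt{Score}}(i')}-\langle q,k_i-k_{i'}\rangle\Big|\le7\eta . \tag{3}
$$

Let $L=\lfloor\log_2(1/\eta)\rfloor$. For $0\le j\le L$, put $\gamma_j=2^{-j}$ and $x_j=\gamma_j^2/\eta^2\ge1$.

**Definition 2.2 (Profile).** A profile consists of nondecreasing sequences of integers $N_j\ge1$ and $D_j\ge2$, for $0\le j\le L$. A key sequence *fits* the profile if, for each $j$, all keys lie within $\gamma_j$ of a union of $N_j$ linear subspaces of dimension at most $D_j$.

Every sequence fits the *trivial profile* $N_j=n$, $D_j=2$. We use two standard facts; see [26].

**Fact 2.3 (Gaussian matrices).** Let $G\in\mathbb R^{p\times d}$ have independent standard normal entries.

(a) If $V$ is a fixed subspace and $p\ge C\dim V$, then with probability at least $1-2e^{-cp}$, every $z\in V$ satisfies $\frac12\|z\|\le\|Gz\|/\sqrt p\le2\|z\|$.

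(b) For fixed $q,z$ and $0<t\le1$, we have $|p^{-1}\langle Gq,Gz\rangle-\langle q,z\rangle|\le t\|q\|\|z\|$ with probability at least $1-2e^{-cpt^2}$.

Let $\mathtt{rnd}_\gamma$ round each coordinate of a vector, independently and without bias, to one of the two neighboring multiples of $\gamma$.

**Fact 2.4 (Rounding errors).** Let $\xi_a\in\mathbb R^p$ be the errors of independent roundings with steps $\Delta_a$. Let $\xi=\sum_a\mu_a\xi_a$, where $\sum_a\mu_a^2\Delta_a^2\le\sigma^2$. The coordinates of $\xi$ are centered and have variance at most $\sigma^2$, and

$$
\Pr[|\langle u,\xi\rangle|>t]\le2e^{-2t^2/(\sigma^2\|u\|^2)},\qquad \Pr[\|\xi\|>6\sigma\sqrt p]\le e^{-10p}.
$$

The first bound is Hoeffding's inequality. The second follows by applying it to a $\frac12$-net of the sphere with at most $5^p$ points.

## 3 Multiscale Quantized Johnson–Lindenstrauss (MQJL) Transform

We first describe what the decoder must know about a key, and what the encoder stores at one scale. Fix $\kappa=10^6$.

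**Definition 3.1 (Certificate).** A $\gamma$-certificate for key $i$ is a pair $(v,\lambda)\in\mathbb R^d\times\mathbb R^n$ with $\|\lambda\|\le\gamma$ whose *residual* $z=k_i-v-\sum_a\lambda_ak_a$ satisfies $\|z\|\le\gamma$.

**Definition 3.2 (Sketch and inner product estimator).** A $(p,\gamma)$-sketch draws independent standard Gaussian matrices $G\in\mathbb R^{p\times d}$ and $S_1,\dots,S_n\in\mathbb R^{p\times(d+1)}$. Using independent roundings, set

$$
\bar y_a=\mathtt{rnd}_1(Gk_a),\qquad y_a=\mathtt{rnd}_\gamma(Gk_a),\qquad k_a^+=\big(k_a,\sqrt{1-\|k_a\|^2}\big).
$$

For key $a$ the sketch stores:

1. the integer vector $\bar y_a$, replaced by $0$ if its norm exceeds $3\sqrt p$;
2. the color of $y_a/\gamma$ in a fixed coloring of $\mathbb Z^p$ that gives different colors to distinct points at distance at most $44\kappa\sqrt p$;
3. the QJL code $\mathtt{sign}(S_ak_a^+)$.

A *dense sketch* is the same with $p=d$ and $G=\sqrt d\,\mathrm{Id}$.

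Given a certificate $(v,\lambda)$ for key $i$, define $\hat y_i=Gv+\sum_a\lambda_a\bar y_a$ and

$$
\mathtt{Prod}(q,i)=\langle q,v\rangle+\sum_a\lambda_aP_a+\frac1p\langle Gq,\,y_i-\hat y_i\rangle,
$$

where $P_a=\frac{\sqrt{\pi/2}}p\langle S_a(q,0),\mathtt{sign}(S_ak_a^+)\rangle$ is the QJL estimator.

By a volume comparison, a ball of radius $O(\sqrt p)$ contains $2^{O(p)}$ integer points. Greedy coloring therefore uses $2^{O(p)}$ colors, and a sketch occupies $O(p)$ bits per key for every $\gamma$. The vector $y_i$ is not stored, but a certificate lets the decoder recover it.

**Lemma 3.3 (Recovery).** Fix $2\kappa\gamma$-certificates for some of the keys, independently of a $(p,\gamma)$-sketch. With probability at least $1-5ne^{-cp}$, the decoder obtains every $\bar y_a$, and obtains $y_i$ for every certified key. For a dense sketch the failure probability is at most $ne^{-10d}$, and it is zero if every certificate has $\lambda=0$.

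*Proof.* For a certified key with residual $z$,

$$
y_i-\hat y_i=Gz+\xi,\qquad \xi=(y_i-Gk_i)-\sum_a\lambda_a(\bar y_a-Gk_a). \tag{4}
$$

Given $G$, Fact 2.4 applies to $\xi$ with $\sigma=3\kappa\gamma$. Together with Fact 2.3(a), it shows that with the stated probability, for all keys concerned,

$$\|Gk_a\|\le2\sqrt p,\qquad\|Gz\|\le4\kappa\gamma\sqrt p,\qquad\|\xi\|\le18\kappa\gamma\sqrt p.$$

Then every $\bar y_a$ is stored intact. Moreover, $y_i/\gamma$ is the unique point of its color within $22\kappa\sqrt p$ of $\hat y_i/\gamma$. For a dense sketch the first two inequalities always hold, and so does the third when $\lambda=0$. ∎

Next we show that a certified key behaves like a key of norm $O(\gamma)$.

**Lemma 3.4 (Distortion of the estimator).** Let $\gamma\ge\eta$. For a fixed query and a fixed $2\kappa\gamma$-certificate for key $i$, a $(p,\gamma)$-sketch satisfies

$$\Pr\big[|\mathtt{Prod}(q,i)-\langle q,k_i\rangle|>\eta\big]\le8e^{-cp\eta^2/\gamma^2}.$$

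*Proof.* By (4), the error equals

$$
\sum_a\lambda_a\big(P_a-\langle q,k_a\rangle\big)+\Big(\frac1p\langle Gq,Gz\rangle-\langle q,z\rangle\Big)+\frac1p\langle Gq,\xi\rangle .
$$

We bound the probability that each term exceeds $\eta/3$ in absolute value.

The QJL estimator is unbiased [1, Lemma 3.2], so $\mathbb EP_a=\langle q,k_a\rangle$. Each $P_a$ averages $p$ independent variables of sub-Gaussian norm $O(1)$, and the $P_a$ are independent. Hence the first term has sub-Gaussian norm $O(\|\lambda\|/\sqrt p)=O(\gamma/\sqrt p)$.

For the second term, apply Fact 2.3(b) with $t=\eta/(6\kappa\gamma)$. For the third, we have $\|Gq\|\le2\sqrt p$ except with probability $2e^{-cp}$. Given such a $G$, apply Fact 2.4 with $u=Gq/p$. Each of these four failure probabilities is at most $2e^{-cp\eta^2/\gamma^2}$. ∎

The main step is to find certificates from a number of measurements that is additive in $D$ and $\ln n$.

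**Lemma 3.5 (Finding certificates).** Let $A\subseteq[n]$ be a fixed set of keys lying within $\gamma\le1$ of a union of $N$ subspaces of dimension at most $D$. Let $p\ge C(D+\ln n)$. There is a procedure that receives the vectors $y_a^{(1)},\dots,y_a^{(4)}$, $a\in A$, of four independent $(p,\gamma)$-sketches, and outputs pairs $(0,\lambda)$ for some keys of $A$. With probability at least $1-e^{-cp}$, every output is a $\kappa\gamma$-certificate, and at most $4ND/\gamma^2$ keys of $A$ receive none.

*Proof.* For the $b$-th sketch, write $\Phi_b=G_b/\sqrt p$ and $u_a^{(b)}=y_a^{(b)}/\sqrt p$. Then $\|u_a^{(b)}-\Phi_bk_a\|\le\gamma$ always holds. Put $s=4D$ and $M=\lceil s/\gamma^2\rceil$. Step $b$ uses sketch $b$ and is analyzed conditionally on the earlier sketches.

**Step 1: grouping.** Call $F\subseteq A$ *flat* if the vectors $u_a^{(1)}$, $a\in F$, lie within $3\gamma$ of one subspace of dimension at most $D$. Apply Fact 2.3(a) to the offset of each key from its subspace. Except with probability $2ne^{-cp}$, the set $A$ has a partition into at most $N$ flat sets. The procedure chooses any such partition.

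This partition may differ from the true one. We claim that, with high probability, the keys of *every* flat set lie within $72\gamma$ of a subspace of $\mathbb R^d$ of dimension at most $s$.

Fix $s$ linearly independent keys. The restriction of $G_1$ to their span is a $p\times s$ Gaussian matrix. By Fact 2.3(a), the set of such matrices with least singular value at least $\sqrt p/2$ has Gaussian measure at least $1/2$. The vector of ordered singular values is 1-Lipschitz in the Frobenius norm. So a matrix with more than $D$ singular values below $\sqrt p/4$ is at distance at least $\sqrt{Dp}/4$ from that set. By Gaussian isoperimetry, this has probability at most $e^{-Dp/32}$.

There are at most $n^{4D}$ tuples. Hence, except with probability $e^{-p/64}$:

> (∗) On the span of any $s$ linearly independent keys, $\Phi_1$ has at most $D$ singular values below $1/4$.

Assume (∗), and suppose that a flat set $F$ violates the claim. Choose $s$ keys of $F$ that span a parallelepiped of maximum volume, and let them be the columns of $X$. They are linearly independent. Each column is farther than $72\gamma$ from the span of the others. Otherwise we could increase the volume by replacing it with a key of $F$ that is that far from this span.

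The inverse squares of these distances are the diagonal entries of $(X^\top X)^{-1}$. Therefore

$$\sum_{t=1}^s\sigma_t(X)^{-2}<\frac{4D}{(72\gamma)^2}=\frac D{(36\gamma)^2},$$

and fewer than $D$ singular values of $X$ are below $36\gamma$.

Thus $\|Xu\|\ge36\gamma\|u\|$ on a subspace of $\mathbb R^s$ of codimension at most $D$. By (∗), $\|\Phi_1Xu\|\ge\|Xu\|/4$ on another such subspace. It follows that $\Phi_1X$ has at least $2D$ singular values of size at least $9\gamma$. Its squared Frobenius distance from the matrices of rank at most $D$ is then at least $81D\gamma^2$. Flatness bounds the same quantity by $s(4\gamma)^2=64D\gamma^2$. This contradiction proves the claim.

Groups with fewer than $M$ keys receive no certificates. We treat each remaining group $F$ separately.

**Step 2: proposals that are good on average.** Let $V$ be the subspace that the claim provides for $F$. Write $k_a=v_a+e_a$ with $v_a\in V$ and $\|e_a\|\le72\gamma$. By Fact 2.3(a), except with probability $4ne^{-cp}$ over all groups, we have $\|\Phi_2v\|\ge\|v\|/2$ on $V$, and

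$$\|u_a^{(2)}-\Phi_2v_a\|\le145\gamma\quad\text{for all }a\in F.$$

Let $K$, $K_V$ and $U$ be the matrices with rows $k_a$, $v_a$ and $u_a^{(2)}$, for $a\in F$. Let $w$ be any probability vector on $F$ with $0<w_a\le1/M$, and put $\Lambda=\operatorname{diag}(\sqrt{w_a})$. Let $\Pi$ be the orthogonal projector onto the top $s$ left singular vectors of $\Lambda U$. The *proposal* $\lambda^i$ for key $i$ is row $i$ of $\Lambda^{-1}\Pi\Lambda$, which the procedure can compute. Let $z^i$ be the residual of $(0,\lambda^i)$.

The matrix $\Lambda K_V\Phi_2^\top$ has rank at most $s$ and lies within Frobenius distance $145\gamma$ of $\Lambda U$. Hence $\|(\mathrm{Id}-\Pi)\Lambda U\|_F\le145\gamma$, and so

$$\|(\mathrm{Id}-\Pi)\Lambda K_V\Phi_2^\top\|_F\le290\gamma.$$

The rows of $(\mathrm{Id}-\Pi)\Lambda K_V$ lie in $V$, so this matrix has Frobenius norm at most $580\gamma$. Adding the offsets $e_a$ gives the first of the following bounds. Both hold for all such $w$ at once:

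$$
\sum_iw_i\|z^i\|^2=\|(\mathrm{Id}-\Pi)\Lambda K\|_F^2\le(652\gamma)^2,\qquad
\sum_iw_i\|\lambda^i\|^2=\|\Pi\Lambda\|_F^2\le\frac sM\le\gamma^2. \tag{5}
$$

**Step 3: from the average to almost every key.** We use the regret bound for multiplicative weights with relative-entropy projections [22, 23].

**Fact 3.6.** Let $\mathcal W$ be the set of probability vectors on $F$ with entries at most $1/M$, and let $p\ge4\ln|F|$. There is a rule that chooses $w^t\in\mathcal W$, with positive entries, as a function of $f^1,\dots,f^{t-1}$, such that every sequence $f^1,\dots,f^p\in[0,1]^F$ satisfies

$$\sum_t\langle w^t,f^t\rangle\le\min_{w\in\mathcal W}\sum_t\langle w,f^t\rangle+2\sqrt{p\ln|F|}.$$

Run $p$ rounds. In round $t$, form the proposals for $w^t$. Key $i$ *passes* if $\|\lambda^i\|\le4\gamma$ and coordinate $t$ of $y_i^{(3)}-\sum_a\lambda_a^iy_a^{(3)}$ has absolute value at most $2700\gamma$. Let $f^t$ be the indicator vector of the keys that pass.

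The tested coordinate equals $\langle g_t,z^i\rangle+\xi$, where $g_t$ is row $t$ of $G_3$ and $\xi$ is a rounding error. This row and its rounding coins are independent of the earlier rounds. If $\|\lambda^i\|\le4\gamma$, then given $g_t$, the error $\xi$ is centered and has variance at most $\gamma^2(1+\|\lambda^i\|)^2\le25\gamma^2$. Conditionally on the earlier rounds, we obtain two bounds.

- By (5) and Markov's inequality, the expected $w^t$-weight of the keys that do not pass is at most $1/16+(652^2+25)/2700^2<1/8$.
- A proposal with $\|z^i\|>10^5\gamma$ passes with probability less than $1/8$, because passing requires $|\xi|>2700\gamma$ or $|\langle g_t,z^i\rangle|\le5400\gamma$.

Apply Azuma's inequality to each group and each key. Except with probability $2ne^{-p/32}$, every group has $\sum_t\langle w^t,f^t\rangle\ge3p/4$, and every key passes at most $p/4$ times with a residual larger than $10^5\gamma$.

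The regret in Fact 3.6 is at most $p/4$. Comparing with the uniform distribution on any $M$ keys of $F$ shows that they pass at least $p/2$ times on average. So fewer than $M$ keys of $F$ pass fewer than $p/2$ times. Every other key has a proposal with

$$\|\lambda\|\le4\gamma,\qquad\|z\|\le10^5\gamma. \tag{6}$$

**Step 4: selection.** There are at most $np$ proposals, all independent of the fourth sketch. For each proposal with $\|\lambda\|\le4\gamma$, compute $\rho=\|u_i^{(4)}-\sum_a\lambda_au_a^{(4)}\|$. By Facts 2.3(a) and 2.4, except with probability $3npe^{-cp}$, all of them satisfy

$$\|z\|/2-30\gamma\le\rho\le2\|z\|+30\gamma.$$

For each key, output one of these proposals with $\rho\le3\cdot10^5\gamma$, if there is one. Every output is a $\kappa\gamma$-certificate, and every key with a proposal satisfying (6) receives an output. Thus at most $N(M-1)\le4ND/\gamma^2$ keys receive none.

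The total failure probability is at most $Cnpe^{-cp}$. Since $p\ge C\ln n$, this gives the lemma after adjusting $c$. ∎

### 3.1 Key Cache Quantization via MQJL

The decoder moves from coarse scales to fine ones. At each scale, a key either receives a certificate for the next scale or is set aside to be estimated at the current one.

Define

$$\beta_j=D_j+\ell+x_j\Big(j+\ln\frac{N_jD_j}\delta\Big).$$

Let $J$ be the first $j$ with $x_j\ell\le\min\{d,\beta_j\}$, and let $J=L$ if there is none. Call a scale $j<J$ *dense* if $d\le\beta_j$, and *projected* otherwise.

> **Algorithm 1: MQJL Key Cache Quantizer**
>
> **Encode.** For each arriving key, store its entries in the following independent sketches:
> - one dense sketch with step $\gamma_j$ at each dense scale $j$;
> - five $(\lceil C\beta_j\rceil,\gamma_j)$-sketches at each projected scale $j$;
> - one $(\lceil Cx_J\ell\rceil,\gamma_J)$-sketch at scale $J$.
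>
> **EstimateScores$(q)$.**
> 1. Make every key active, with certificate $(0,0)$.
> 2. For $j=0,\dots,J-1$, recover the vectors $y_i$ of the active keys by Lemma 3.3, and then:
>    - If $j$ is dense, give each active key the new certificate $(y_i/\sqrt d,0)$.
>    - If $j$ is projected, apply Lemma 3.5 to the active keys and the first four sketches. Each key that receives no new certificate *retires*. Estimate it by $\mathtt{Prod}(q,i)$, using its old certificate and the fifth sketch.
> 3. At scale $J$, recover $y_i$ and compute $\mathtt{Prod}(q,i)$ for every key that is still active.
> 4. Return the softmax of $r^2$ times the estimates.

**Theorem 3.7 (Distortion bound on the MQJL key cache quantizer).** For every profile there is an oblivious quantizer that is accurate on all key sequences fitting the profile and uses

$$m=O\big(B+(L+1)\min\{d,\ell\}\big)$$

bits per key, where $B$ is defined in (1).

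*Proof.* If $d\le\ell$, store the nearest point of an $\eta$-net of the unit ball, which takes $O(d(L+1))$ bits. Assume now that $d>\ell$, and use Algorithm 1.

We maintain the invariant that, at the start of scale $j$, every active key has a $2\kappa\gamma_j$-certificate. This holds at $j=0$. A successful scale $j$ produces $\kappa\gamma_j$-certificates, and $\kappa\gamma_j=2\kappa\gamma_{j+1}$. To analyze a scale, we condition on the sketches of the earlier scales. This fixes the active set and its certificates.

Consider a projected scale, with $p=\lceil C\beta_j\rceil$. The set of retiring keys is independent of the fifth sketch. It has size at most $4^{j+1}N_jD_j$ when Lemma 3.5 succeeds. By Lemmas 3.3–3.5, the probability that recovery fails, that Lemma 3.5 fails, or that a retiring key has error above $\eta$ is at most

$$25ne^{-cp}+e^{-cp}+4^{j+1}N_jD_j\cdot8e^{-cp/x_j}\le\delta2^{-j-2}.$$

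Here we used $p\ge C(\ell+j)$ and $p/x_j\ge C(j+\ln(N_jD_j/\delta))$.

A dense scale $j$ can fail only if some certificate has $\lambda\ne0$. In that case scale $j-1$ is projected, so $d>\beta_{j-1}\ge\ell+j$. The failure probability is then at most $ne^{-10d}\le\delta2^{-j-2}$.

At scale $J$, Lemmas 3.3 and 3.4 and a union bound over all keys give failure probability at most $\delta/2$. Altogether, every estimate is within $\eta$ with probability at least $1-\delta$. This implies (2).

It remains to count bits. Scale $j$ costs $O(\min\{d,x_j\ell,\beta_j\})$ bits, except that the last scale may instead cost $O(x_L\ell)=O(\ell)$. By (1),

$$\min\{d,x_j\ell,\beta_j\}\le b_j+\ell+\min\{d,jx_j\}.$$

Since $jx_j\le x_{\lfloor j/2\rfloor}$, the last term is at most $b_{\lfloor j/2\rfloor}$. Summing over $j$ gives $m=O(B+(L+1)\ell)$. ∎

The following special case covers clustered keys, approximately low-rank keys, and keys dominated by a few outlier channels. The encoder does not have to identify the clusters, the subspace or the channels.

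**Corollary 3.8.** Let $\eta\le\gamma\le1$ and $D\ge2$. For keys within $\gamma$ of a union of $N$ unknown $D$-dimensional subspaces, it suffices to take

$$m=O\Big(\frac{r^4}{\varepsilon^2}\Big(\ln\frac{ND}\delta+\gamma^2\ln\frac n\delta\Big)+\Big(D+\ln\frac n\delta\Big)\ln\frac2\eta\Big).$$

*Proof.* Take $D_j=D$. Take $N_j=N$ when $\gamma_j\ge\gamma$, and $N_j=\max\{N,n\}$ otherwise. Bound $b_j$ by its third entry in the first range and by its second entry in the other. Then sum the geometric series. ∎

The term $r^4\varepsilon^{-2}\ln(ND/\delta)$ is needed only for the keys that retire. Steps 1 and 2 identify those keys without using the query. A cache that may delete bits can exploit this, although it then goes beyond Definition 2.1.

**Corollary 3.9.** In the setting of Corollary 3.8, a streaming cache that may delete stored bits achieves (2) with probability at least $1-\delta$ using $O(nm_1+ND\gamma^{-4}\eta^{-2}\ell)$ bits in total, where

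$$m_1=\gamma^2\eta^{-2}\ell+\big(D+\ell+\ln(2/\gamma)\big)\ln(2/\gamma).$$

For $\gamma=\eta$, $\delta=1/\mathrm{poly}(n)$ and $n\ge ND\eta^{-6}$, this is $O((D+\log n)\log(2/\eta))$ bits per key.

*Proof.* Split the stream into blocks of $\lceil ND/\gamma^4\rceil$ keys. In each block, run Algorithm 1 with $J=\lfloor\log_2(1/\gamma)\rfloor$. Treat every $j<J$ as projected, with $p=\lceil C(D+\ell+j)\rceil$ and no fifth sketch. This uses $O(m_1)$ bits per key. As in the proof of Theorem 3.7, except with probability $\delta/(2n)$ per block, at most $2ND/\gamma^2$ keys retire and all the others are estimated within $\eta$.

Also store an independent QJL code of each $k_i^+$ with $O(\ell/\eta^2)$ bits. With probability at least $1-\delta/2$, these codes estimate all inner products within $\eta$. We use them for retired keys and for the unfinished block.

When a block is complete, delete the long codes of its keys that do not retire. If too many keys retire, declare failure and delete all its long codes. The remaining long codes average $O(\gamma^2\eta^{-2}\ell)$ bits per key. The unfinished block accounts for the second term of the bound. ∎

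## 4 Lower Bound for Oblivious Quantizers

We build a random key from many independent Gaussian increments. We show that its code must carry information about each increment, even given the earlier ones. The chain rule then adds these requirements.

**Lemma 4.1.** Suppose an $m$-bit oblivious quantizer is accurate on all sequences fitting a profile. Make one of the following two choices for all $j$:

(a) $d_j=d$ and $M_j=\min\{n,N_jD_j\}$;

(b) $d_j=\min\{d,D_j\}$ and $M_j=n$.

Let $c_*=10^{-6}$ and $\mathcal G=\{j:c_*x_j\ge1,\ c_*d_j\ge3\}$. Then

$$m\ge c\sum_{j\in\mathcal G}\min\{d_j,\ x_j\ln(M_j/\delta)\}.$$

*Proof.* Extend the encoders by a constant outside the unit ball. For $j\in\mathcal G$, put

$$h_j=\min\{\ln(M_j/\delta),c_*d_j\}\ge\ln20,\qquad T_j=\lfloor c_*\min\{x_j,d_j/h_j\}\rfloor\ge1.$$

For all other $j$, put $T_j=1$. Let $g_{j,t}$ be independent standard Gaussian vectors on the first $d_j$ coordinates, and define

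$$X=\sum_{j=0}^L\sum_{t=1}^{T_j}\sigma_jg_{j,t},\qquad\sigma_j=\frac{\gamma_j}{8\sqrt{d_jT_j}}.$$

Let $Y$ be the sum of any fixed collection of these terms with scales at least $j$. The sequence $d_j$ is nondecreasing, so the covariance of $Y$ has trace at most $\gamma_j^2/48$ and operator norm at most $\gamma_j^2/(48d_j)$. Gaussian concentration gives, for each fixed unit vector $u$,

$$
\Pr[\|Y\|>\gamma_j/2]\le e^{-3d_j},\qquad\Pr[|\langle Y,u\rangle|>a]\le2e^{-24d_ja^2/\gamma_j^2}. \tag{7}
$$

Order the pairs $(j,t)$ lexicographically. Let $W_{j,t}$ consist of $\omega$ and all increments before $(j,t)$. With mutual information measured in nats, put

$$\mathcal I_{j,t}=\frac1n\sum_{i=1}^n\mathrm I\big(E_i(X,\omega);g_{j,t}\mid W_{j,t}\big).$$

By the chain rule, $\sum_{j,t}\mathcal I_{j,t}\le m\ln2$. For $j\in\mathcal G$ we have $T_jh_j\ge\frac{c_*}2\min\{d_j,x_j\ln(M_j/\delta)\}$. It therefore suffices to prove that $\mathcal I_{j,t}\ge h_j/4$ for each $j\in\mathcal G$ and each $t$. Fix such a pair, and write $h=h_j$ and $W=W_{j,t}$.

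**Two experiments.** Let $\mu$ be the sum of the terms of $X$ before $(j,t)$. Choose a uniformly random set $R\subset[n]$ of size $M'=\min\{M_j-1,\lfloor e^h\rfloor\}$, and a uniformly random $i^*\in R$. For $i\notin R$, set $k_i=\mu$. For each $i\in R$, form $k_i$ by adding to $\mu$ an independent copy of all the remaining terms of $X$.

In the *planted* experiment, let $g$ be the copy of $g_{j,t}$ used in $k_{i^*}$. In the *null* experiment, let $g$ be a fresh copy. In both, the query is $q=g/\|g\|$.

An observer sees $W$, $R$, $i^*$, all the codes, and $g$. Under the null experiment, $g$ is independent of the rest of this view. The relative entropy of the planted view with respect to the null view is therefore the planted mutual information between $g$ and the rest. In the planted experiment, $g$ is independent of $(W,R,i^*)$. Given this triple, the other codes are independent of the pair formed by $g$ and code $i^*$. Since $i^*$ is uniform on $[n]$, the relative entropy equals $\mathcal I_{j,t}$.

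**Typical instances.** Put $\tau=\sigma_j\sqrt{d_j}/4=\gamma_j/(32\sqrt{T_j})$. Since $T_j\le c_*x_j$, we have $7\eta<\tau/2$. Call an instance *typical* if $\|g\|\ge\sqrt{d_j}/2$ and every $i\in R$ satisfies the following conditions.

1. We have $\|k_i-\mu\|\le\gamma_j/2$.
2. For each $j'>j$ with $d_{j'}>d_{j'-1}$, the terms of $k_i$ with scales at least $j'$ sum to a vector of norm at most $\gamma_{j'}/2$.
3. We have $|\langle q,k_i-\mu\rangle|\le\tau/2$. For $i=i^*$ in the planted experiment, $k_i$ is replaced here by $k_i-\sigma_jg$.

The condition on $\|g\|$ fails with probability at most $e^{-d_j/4}$. The dimensions $d_{j'}$ in condition 2 are distinct and exceed $d_j$. So by (7), conditions 1 and 2 fail with probability at most $2e^{-3d_j}$ per key. The vector in condition 3 is independent of $q$, so that condition fails with probability at most $2e^{-d_j/(171T_j)}$. Since $d_j/T_j\ge h/c_*$, an instance is atypical with probability at most

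$$5M'e^{-h/(171c_*)}\le e^{-2h}.$$

A typical instance with $\|\mu\|\le1/2$ lies in the unit ball and fits the profile. At scales $j'\le j$, all keys are within $\gamma_{j'}$ of a line containing $\mu$. At scales $j'>j$, choice (a) gives at most $M_j\le N_{j'}D_{j'}$ distinct keys, which $N_{j'}$ subspaces cover exactly. Under choice (b), condition 2 places every key within $\gamma_{j'}$ of the span of the first $d_{j'}$ coordinates.

**The test.** The observer runs the decoder on $q$. Using the first position outside $R$ as the reference in (3), it obtains estimates $\theta_i$ of $\langle q,k_i-\mu\rangle$. It accepts if $\|\mu\|\le1/2$ and $i^*$ is the only index in $R$ with $\theta_i>\tau$.

Suppose that the instance is typical, that $\|\mu\|\le1/2$, and that (2) holds. In the planted experiment, $\theta_{i^*}\ge2\tau-\tau/2-7\eta>\tau$, and every other $\theta_i$ is below $\tau$. In the null experiment, every $\theta_i$ is below $\tau$.

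The keys and the query are independent of $\omega$, so the accuracy guarantee applies to them. By (7) at scale $0$, we have $\Pr[\|\mu\|>1/2]\le e^{-3}$. The planted acceptance probability is thus at least

$$1-\delta-e^{-3}-e^{-2h}\ge0.8.$$

In the null experiment, $i^*$ is uniform in $R$ given everything else. The acceptance probability is then at most

$$(\delta+e^{-2h})/M'\le3e^{-h}.$$

By data processing for relative entropy, and since $h\ge\ln20$,

$$\mathcal I_{j,t}\ge0.8\,(h-\ln3)-\ln2\ge h/4.\qquad∎$$

**Theorem 4.2 (Optimality of MQJL).** Every $m$-bit oblivious quantizer that is accurate on all sequences fitting a profile satisfies

$$m\ge cB-C\min\{d,\ell\}.$$

If $\eta$ is below an absolute constant, and either $D_0\ge\ell$ or the profile is trivial, then the optimal number of bits per key is $\Theta(B)$.

*Proof.* We first show that $m\ge L-5$. Let $q$ be a unit vector. Take $k_1=tq$ with $t\in15\eta\mathbb Z\cap[0,1]$, and let all other keys be zero. These sequences fit every profile. By (3), the first code and $\omega$ determine $t$ with probability at least $0.9$. Hence $2^m\ge0.9/(15\eta)$.

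Next, (1) gives

$$b_j\le\min\Big\{d,\ x_j\ln\frac{\min\{n,N_jD_j\}}\delta\Big\}+\min\{d,D_j,x_j\ell\}.$$

The two terms are the summands of Lemma 4.1 under choices (a) and (b). Under either choice, the scales in $\mathcal G$ contribute $O(m)$. At most ten scales have $c_*x_j<1$, and each contributes $O(\min\{d,\ell\})$. The scales with $c_*d_j<3$ contribute $O(L+1)=O(m+1)$ in total. Thus $B\le C(m+\min\{d,\ell\})$.

If $D_0\ge\ell$ or the profile is trivial, then $b_j\ge\min\{d,\ell\}$ for every $j$. So $B\ge(L+1)\min\{d,\ell\}$. Once $L$ exceeds an absolute constant, this absorbs the additive terms here and in Theorem 3.7. ∎

### 4.1 Practical Considerations

These results concern the number of cached bits, and we report no experiments. The constants are large. The decoder uses exhaustive search to invert the coloring and to find flat sets, so we make no claim about running time.

As in [1], the query is independent of the shared randomness, and the random matrices are not counted as part of the cache. MQJL uses more shared randomness than QJL, since the matrices $S_a$ vary with the position. The value cache can be quantized separately by any existing method.

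Two questions remain open: whether an efficient decoder attains the same rate, and whether the additive term in Theorem 3.7 is necessary when $D_0<\ell$.
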